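\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\sfA{\mathsf{A}}\def\sfB{\mathsf{B}}\def\sfG{\mathsf{G}}\def\sfH{\mathsf{H}}
\def\sfL{\mathsf{L}}\def\sfO{\mathsf{O}}\def\sfP{\mathsf{P}}\def\sfQ{\mathsf{Q}}
\def\sfS{\mathsf{S}}\def\sfU{\mathsf{U}}\def\sfV{\mathsf{V}}\def\sfZ{\mathsf{Z}}
\def\bC{\mathbf{C}}\def\bX{\mathbf{X}}\def\by{\mathbf{y}}
\def\bbE{\mathbb{E}}\def\bbR{\mathbb{R}}
\newcommand{\opt}{\sfA^\star}
\newcommand{\cls}{\mathcal{F}_k(\gamma,\nu)}
\newcommand{\distgreedy}{\textsc{DistributedGreedy}}
\newcommand{\shgreedy}{\textsc{SharedGreedy}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

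\title{Optimal Guarantees for Distributed Greedy Selection\\ under Weak Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature selection on a large dataset often has to be spread over many machines, and its objective is seldom submodular. For monotone functions with submodularity ratio $\gamma$ and subadditivity ratio $\nu$, \citet{khanna} gave a two-round greedy guarantee of $\frac{\nu}{2}(1-e^{-\gamma})$ under a sparsity constraint $k$.

We raise this guarantee to $\nu\,\frac{1-e^{-\gamma}}{2-e^{-\gamma}}$, using a variant of their algorithm with the same order of memory, communication and running time. We then prove that the new ratio is the best possible. For all $\gamma<1$ and all $\nu$, no two-round protocol with limited memory improves on it asymptotically, even if each machine may evaluate the function on every subset of its data.

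We also determine how much further rounds can add. The best ratio tends to $\nu\min\{\frac12,1-e^{-\gamma}\}$. Our algorithm is within a factor $1-\varepsilon$ of this value after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds, and no protocol with $o(\sqrt k)$ rounds exceeds it.
\end{abstract}

\section{Introduction}

In sparse linear regression we are given a design matrix $\bX\in\bbR^{n\times d}$ and a response $\by\in\bbR^n$, and we look for the $k$ columns that best explain $\by$. If $f(\sfS)$ denotes the variance explained by the columns in $\sfS$, the task is
\begin{equation}\label{eq:problem}
\max_{|\sfS|\le k} f(\sfS).
\end{equation}
This $f$ is monotone but in general not submodular. Greedy forward selection nevertheless attains a $1-e^{-\gamma}$ fraction of the optimum, where $\gamma$ is the submodularity ratio of \citet{daskempe}.

When the features do not fit on one machine, a standard remedy is \distgreedy~\citep{mirzasoleiman,barbosa15}. It splits the features at random, runs greedy selection on each part, and runs it once more on the selected features. \citet{khanna} studied this algorithm for functions that are not submodular. They introduced a subadditivity ratio $\nu$, and their main result (Theorem~1 there) states that the expected approximation ratio is at least
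\begin{equation}\label{eq:old}
\frac{\nu}{2}\,(1-e^{-\gamma}).
\end{equation}
Compared with one machine, a factor $\nu/2$ is lost. We ask how much of this loss is forced by distributing the data.

The answer involves the constants
\begin{equation*}
\psi_2:=\frac{1-e^{-\gamma}}{2-e^{-\gamma}},\qquad \psi_\infty:=\min\Big\{\frac12,\;1-e^{-\gamma}\Big\},
\end{equation*}
and, for an integer $R\ge3$, the unique root $\psi_R\in(0,\frac12)$ of
\begin{equation}\label{eq:psi}
(1-\psi)^{R-2}(1-2\psi)=e^{-\gamma R}.
\end{equation}
Table~\ref{tab:values} lists some values. We prove the following.

\noindent(1) A greedy algorithm attains the ratio $\nu\psi_2$ in two rounds, on every run (Theorem~\ref{thm:two}). This multiplies~\eqref{eq:old} by $2/(2-e^{-\gamma})$, a factor that always exceeds $1.22$ and tends to $2$ as $\gamma\to0$.\\
\noindent(2) The same algorithm attains $\nu\psi_R$ in $R\ge3$ rounds (Theorem~\ref{thm:many}), and $\psi_R\ge(1-O(\frac{\log R}{R}))\psi_\infty$.\\
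\noindent(3) For all $\gamma\in(0,1)$ and $\nu\in(0,1]$, no two-round protocol asymptotically beats $\nu\psi_2$, and no protocol with $o(\sqrt k)$ rounds asymptotically beats $\nu\psi_\infty$ (Theorem~\ref{thm:lower}). In particular, the factor $\nu$ in~\eqref{eq:old} cannot be avoided.\\
\noindent(4) The improved guarantees carry over to sparse linear regression (Corollary~\ref{cor:regression}).

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\gamma$ & two rounds, \citep{khanna} & two rounds, $\psi_2$ (optimal) & three rounds, $\psi_3$ & limit, $\psi_\infty$ (optimal)\\
\midrule
$0.1$ & $0.048$ & $0.087$ & $0.092$ & $0.095$\\
$0.5$ & $0.197$ & $0.282$ & $0.333$ & $0.393$\\
$0.9$ & $0.297$ & $0.372$ & $0.440$ & $0.500$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios divided by $\nu$.}\label{tab:values}
\end{table}

\paragraph{Related Work}
The closest work is \citep{khanna}. We know of no later improvement of~\eqref{eq:old} for this class of functions, and of no earlier distributed lower bound in terms of $\nu$. \citet{qian18} distribute Pareto optimization for general monotone objectives, with a guarantee that deteriorates as $k$ and the number of machines grow. \citet{streak} obtain a ratio that depends only on $\gamma$ for a stream in random order, which is a sequential model. \citet{harshaw} show that $1-e^{-\gamma}$ is optimal for centralized algorithms with polynomially many queries.

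More is possible for submodular functions. \citet{barbosa15} prove the ratio $\frac12(1-1/e)$ for \distgreedy. Two rounds suffice for $\frac12-\varepsilon$~\citep{barbosa16,liuvondrak}, and for $0.545$ if the data are replicated~\citep{mirrokni}, while $O(1/\varepsilon)$ rounds give $1-1/e-\varepsilon$~\citep{barbosa16,liuvondrak}. We do not improve these results. Since $\psi_2<0.388$ and $\psi_\infty\le\frac12$, our lower bounds show that the last three fail for every $\gamma<1$, even when $\nu=1$. \citet{feldmanward} recently found a discontinuity at $\gamma=1$ in another setting, that of greedy selection under a matroid constraint.

The components of our algorithm are known. Filtering the data against a solution computed on a shared sample is due to \citet{kumar} and is also used in~\citep{liuvondrak}. Counting the elements that pass the filter goes back to \citet{clarkson} and \citet{gartner}. A pool that grows over the rounds appears in~\citep{barbosa16}, and keeping the best set of each size is the idea of Pareto optimization~\citep{qian15}. Splitting the optimum into accepted and rejected elements comes from~\citep{barbosa15,mirrokni}, and applying $\nu$ to this split comes from~\citep{khanna}. Our analysis adds an exact account of the sizes of the parts.

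The lower bound hides a set in the manner of \citet{nemhauser} and \citet{harshaw}. It also uses layers that are discovered one per round, as in~\citep{balkanski,liliuvondrak}. The layers are combined by a smoothed version of the staggered minimum of \citet{nemirovski}. A minimum of two counting functions already serves to hide elements in the streaming lower bound of~\citep{streak}.

\section{Background}

\emph{Notation:} The ground set is $[d]=\{1,\dots,d\}$ with $d\ge k$, and its subsets are written in sans serif. We put $f(\sfS\mid\sfL):=f(\sfL\cup\sfS)-f(\sfL)$ and $f(e\mid\sfL):=f(\{e\}\mid\sfL)$. Objectives are monotone with $f(\emptyset)=0$, so we may fix a solution $\opt$ of~\eqref{eq:problem} with exactly $k$ elements. Logarithms are natural.

\begin{definition}[Weak submodularity and subadditivity~\citep{daskempe,khanna}]
For $\gamma,\nu\in(0,1]$, the class $\cls$ consists of the objectives $f$ such that
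\begin{align}
\sum_{e\in\sfS}f(e\mid\sfL)&\ge\gamma\,f(\sfS\mid\sfL) &&\text{for all disjoint $\sfL,\sfS$ with $|\sfL|,|\sfS|\le k$,}\label{eq:ws}\\
f(\sfA)+f(\sfB)&\ge\nu\,f(\sfA\cup\sfB) &&\text{for all disjoint $\sfA,\sfB$ with $|\sfA\cup\sfB|=k$.}\label{eq:sa}
\end{align}
\end{definition}

In the notation of~\citep{khanna}, these conditions say that $\gamma_{\sfU,k}\ge\gamma$ for all $\sfU$ of size $k$, and that $\nu_k\ge\nu$.

\begin{definition}[Protocol]\label{def:protocol}
An $R$-round protocol with $l$ machines of capacity $M$ works as follows. In each round a coordinator gives every machine at most $M$ elements. The assignment may be random and may depend on everything learned in earlier rounds. Each machine evaluates $f$ on any subsets of its elements and reports the values. The output is a set of at most $k$ elements, all held by one machine in round $R$.
\end{definition}

The definition puts no limit on computation or on the number of evaluations. \distgreedy\ is a two-round protocol with $M=O(d/l+kl)$.

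\subsection{Greedy Selection with a Shared Pool}

In \distgreedy\ each machine judges its elements against a different greedy solution. In Algorithm~\ref{algo:shared} all machines use the same one. They receive a common \emph{pool}, initially a random sample about as large as one machine's share, and run greedy selection on it. Each machine then reports its \emph{challengers}, the elements that would have beaten one of the greedy choices. The challengers join the pool for the next round.

Ties are broken by a fixed rule, so all machines compute the same sets. To keep the pool nonempty we put in it a null element $\bot$, whose insertion leaves any set unchanged. The set $\sfV_R$ is needed only in the analysis, so the last round runs on one machine. The algorithm does not need to know $\gamma$ or $\nu$.

\begin{algorithm}[h]
\caption{\shgreedy($l$, $k$, $R$, $\{\sfA_j\}$)}\label{algo:shared}
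\begin{algorithmic}[1]
\STATE Input: sparsity $k$, rounds $R\ge2$, any partition $\sfA_1,\dots,\sfA_l$ of $[d]$ with $|\sfA_j|\le\lceil d/l\rceil$
\STATE $\sfP_1\leftarrow\{\bot\}\cup{}$a sample containing each element independently with probability $1/l$
\STATE $\sfG^0_i\leftarrow\emptyset$ for $0\le i\le k$
\FOR{$t=1,\dots,R$}
\STATE send $\sfP_t$ to the machines; $\sfG^t_0\leftarrow\emptyset$
\FOR{$i=0,\dots,k-1$}
\STATE $e^t_i\leftarrow\argmax_{e\in\sfP_t}f(e\mid\sfG^t_i)$
\STATE $\sfG^t_{i+1}\leftarrow$ whichever of $\sfG^t_i\cup\{e^t_i\}$ and $\sfG^{t-1}_{i+1}$ has the larger value (the first if they tie)
\ENDFOR
\STATE $\sfV_t\leftarrow\{e\in[d]: f(e\mid\sfG^t_i)>f(e^t_i\mid\sfG^t_i)\text{ for some }i<k\}$; machine $j$ reports $\sfV_t\cap\sfA_j$
\STATE $\sfP_{t+1}\leftarrow\sfP_t\cup\sfV_t$
\ENDFOR
\STATE return $\sfG:=\sfG^R_k$
\end{algorithmic}
\end{algorithm}

The first lemma bounds the size of the pool. Proofs that are not given in the main text are in Appendix~\ref{sec:proofs}.

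\begin{lemma}\label{lem:cost}
We have $\bbE\sum_{t<R}|\sfV_t|\le k(R-1)(l-1)$. With probability at least $1-e^{-d/(3l)}-e^{-k(R-1)/4}$, the pool $\sfP_R$ contains at most $2d/l+2kl(R-1)$ elements of $[d]$.
\end{lemma}

For $R=2$, a machine therefore holds $O(d/l+kl)$ elements and makes $O(k)$ evaluations per element, and fewer than $kl$ elements are reported in expectation. Up to constant factors, these are the costs of \distgreedy.

\section{Shared Greedy}\label{sec:upper}

We now bound the value returned by Algorithm~\ref{algo:shared}. Round $t$ competes with every set that contains none of its challengers, and it approaches the value of a small set faster than that of a large one. An element can be a challenger only once. So the challengers divide $\opt$ into $R$ parts, and each round competes with everything outside one part. The gain over~\eqref{eq:old} comes from the fact that the sizes of these parts sum to $k$.

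The sets $\sfV_1,\dots,\sfV_R$ are pairwise disjoint, because $\sfV_t\cap\sfP_t=\emptyset$ and $\sfP_t$ contains all earlier challengers. Define
\begin{equation*}
\sfO_t:=\opt\cap\sfV_t\quad(t<R),\qquad \sfO_R:=\opt\setminus\bigcup_{t<R}\sfO_t,\qquad \beta_t:=\frac{|\sfO_t|}{k}.
\end{equation*}
Then $\sum_t\beta_t=1$, and $\opt\setminus\sfO_t$ is disjoint from $\sfV_t$ for every $t\in[R]$. Let $u_t:[0,\gamma]\to\bbR$ be the piecewise linear function with $u_t(\gamma i/k)=f(\sfG^t_i)$ for $0\le i\le k$. Thus $f(\sfG)=u_R(\gamma)$.

\begin{lemma}\label{lem:growth}
For any initial pool, each $u_t$ is nonnegative and nondecreasing, and $u_1\le u_2\le\dots\le u_R$. Let $|\sfB|\le k$ and $\sfB\cap\sfV_t=\emptyset$. If $s,c\ge0$ and $s+c|\sfB|/k\le\gamma$, then
\begin{equation}\label{eq:growth}
u_t\big(s+c|\sfB|/k\big)\ge e^{-c}\,u_t(s)+(1-e^{-c})\,f(\sfB).
\end{equation}
In particular,
\begin{equation}\label{eq:linear}
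f(\sfB)\le\Big(1+\frac{|\sfB|}{k\,(e^\gamma-1)}\Big)\,u_t(\gamma).
\end{equation}
\end{lemma}

The right side of~\eqref{eq:linear} is affine in $|\sfB|$, and this gives the two-round guarantee.

\begin{theorem}\label{thm:two}
Let $f\in\cls$, and let $\sfG$ be returned by Algorithm~\ref{algo:shared} with $R=2$. For every outcome of the sample,
\begin{equation*}
f(\sfG)\ge\nu\,\frac{1-e^{-\gamma}}{2-e^{-\gamma}}\,f(\opt).
\end{equation*}
\end{theorem}
\begin{proof}
Apply~\eqref{eq:linear} to $\sfO_2$ in round $1$ and to $\sfO_1$ in round $2$. Since $u_1(\gamma)\le u_2(\gamma)=f(\sfG)$,
\begin{equation*}
\nu f(\opt)\le f(\sfO_1)+f(\sfO_2)\le\Big(2+\frac{\beta_1+\beta_2}{e^\gamma-1}\Big)f(\sfG)=\frac{2-e^{-\gamma}}{1-e^{-\gamma}}\,f(\sfG).\qedhere
\end{equation*}
\end{proof}

With more rounds, one solution can collect value from both sides of a partition. It first competes with a part $\sfO_t$ and then with $\opt\setminus\sfO_t$. This needs care when $\sfO_1$ is the only small part, because no round precedes round~$1$.

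\begin{theorem}\label{thm:many}
Let $f\in\cls$, and let $\sfG$ be returned by Algorithm~\ref{algo:shared} with $R\ge3$. For every outcome of the sample,
\begin{equation*}
f(\sfG)\ge\nu\,\psi_R\,f(\opt).
\end{equation*}
\end{theorem}
\begin{proof}
Write $\psi=\psi_R$ and put
\begin{equation*}
\xi:=\log\frac{1-\psi}{1-2\psi},\qquad \zeta:=\log\frac1{1-\psi},\qquad \kappa:=1-e^{-\xi}=\frac{\psi}{1-\psi}.
\end{equation*}
We have $\xi>\zeta$ because $(1-\psi)^2>1-2\psi$, and~\eqref{eq:psi} says that $\xi+(R-1)\zeta=\gamma R$. Hence $\zeta<\gamma$, and the numbers
\begin{equation}\label{eq:theta}
\theta_t:=\gamma-(1-\beta_t)\zeta=\beta_t\xi+\Big(\frac1R-\beta_t\Big)(\xi-\zeta)
\end{equation}
lie in $[0,\gamma]$. It suffices to find one round $t$ with
\begin{equation}\label{eq:goal}
u_t(\theta_t)\ge\kappa f(\sfO_t).
\end{equation}
Indeed, \eqref{eq:growth} with $\sfB=\opt\setminus\sfO_t$, $s=\theta_t$ and $c=\zeta$ then gives
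\begin{equation*}
f(\sfG)\ge u_t(\gamma)\ge(1-\psi)\kappa f(\sfO_t)+\psi f(\opt\setminus\sfO_t)=\psi\big(f(\sfO_t)+f(\opt\setminus\sfO_t)\big)\ge\nu\psi f(\opt).
\end{equation*}

Suppose first that $\beta_t\le1/R$ for some $t\ge2$. Then $\theta_t\ge\beta_t\xi$ by~\eqref{eq:theta}. Since $\sfO_t$ is disjoint from $\sfV_1$, Lemma~\ref{lem:growth} gives $u_t(\theta_t)\ge u_1(\beta_t\xi)\ge\kappa f(\sfO_t)$.

Suppose instead that $\beta_t>1/R$ for all $t\ge2$. Then $\beta_1<1/R<\beta_3$ and $\beta_1+\beta_3<2/R$, so~\eqref{eq:theta} yields
\begin{equation}\label{eq:times}
\theta_1<\theta_3<\beta_3\xi,\qquad (\beta_1+\beta_3)\xi\le\theta_1+\theta_3.
\end{equation}
Let $c:=\theta_1/\beta_3\in[0,\xi)$. Applying~\eqref{eq:growth} to $\sfO_3$ in round $1$ gives $u_1(\theta_1)\ge(1-e^{-c})f(\sfO_3)$. If the right side is at least $\kappa f(\sfO_1)$, then~\eqref{eq:goal} holds for $t=1$.

Otherwise we turn to round $2$, whose challengers avoid both $\sfO_1$ and $\sfO_3$. By~\eqref{eq:times} we have $\beta_1\xi+\beta_3(\xi-c)\le\theta_3$. Applying~\eqref{eq:growth} first to $\sfO_1$ and then to $\sfO_3$, we get
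\begin{align*}
u_2(\beta_1\xi)&\ge\kappa f(\sfO_1)>(1-e^{-c})f(\sfO_3),\\
u_2(\theta_3)&\ge e^{-(\xi-c)}(1-e^{-c})f(\sfO_3)+\big(1-e^{-(\xi-c)}\big)f(\sfO_3)=\kappa f(\sfO_3).
\end{align*}
Since $u_3\ge u_2$, \eqref{eq:goal} holds for $t=3$.
\end{proof}

For three rounds, $\psi_3=\frac14\big(3-\sqrt{1+8e^{-3\gamma}}\big)$. The constants approach their limit at a rate that does not depend on $\gamma$.

\begin{lemma}\label{lem:psi}
We have $\psi_2<\psi_3<\psi_4<\dots<\psi_\infty$. If $\varepsilon\in(0,1)$ and $R\ge\max\{3,\frac2\varepsilon\log\frac1\varepsilon\}$, then $\psi_R\ge(1-\varepsilon)\psi_\infty$.
\end{lemma}

Like~\eqref{eq:old}, both theorems have a data dependent form. The proofs use~\eqref{eq:ws} only when $\sfL$ is one of the sets $\sfG^t_i$ and $\sfS\subseteq\opt$, and they use~\eqref{eq:sa} only for partitions of $\opt$.\footnote{The proofs are independent of those in~\citep{khanna}. The proof of Lemma~3 there factors the probability that an optimal element reaches the central machine out of its expected marginal gain, although the central solution depends on that event. We could not justify this step. With a shared pool no such step is needed.}

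The two-round ratio can also be reached without sharing any data, at the price of longer messages.

\begin{proposition}\label{prop:noshare}
Let $\delta\in(0,1)$, and suppose that each element is sent to a single machine, chosen independently and uniformly. There is a two-round algorithm in which each machine reports $O(k^3\log^2(2k/\delta))$ elements in expectation and which, for every $f\in\cls$, returns a set of value at least $\nu\psi_2f(\opt)$ with probability at least $1-\delta$.
\end{proposition}

\section{Matching Lower Bounds}\label{sec:lower}

In this section we show that neither $\nu\psi_2$ nor $\nu\psi_\infty$ can be improved. The hard functions have a large hidden set $\sfH$ and small hidden layers $\sfZ_1,\dots,\sfZ_r$. They stay close to a function $g$ on sets that miss a layer, and they rise to a larger function $h$ on sets that contain all the layers. A layer can be recognized only in the presence of the previous one, so each round uncovers at most one of them. Different choices of $g$ and $h$ give the different constants.

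Fix $\gamma\in(0,1)$ and $\nu\in(0,1]$, and let $\eta\in(0,\frac12)$ be such that $\gamma':=\gamma/(1-2\eta)<1$. Put
\begin{equation*}
m:=\lceil\sqrt k\,\rceil,\qquad K:=\frac2\nu,\qquad w:=\frac Km,\qquad T:=\frac w\eta,\qquad \Lambda:=T\log(1+\eta^{-2}).
\end{equation*}
Let $r\ge1$ with $rm<k$. Take disjoint sets $\sfZ_1,\dots,\sfZ_r$ of size $m$ and a further disjoint set $\sfZ_{r+1}=\sfH$ of size $k-rm$. Write $y(\sfS):=|\sfS\cap\sfH|/k$.

The first ingredient is a function in which a lone element of $\sfH$ looks like any other element. Let $\lambda:=1-\gamma'/k$ and $\alpha_k:=1-\lambda^{k+1}$. With $p(\sfS):=\max\{|\sfS\cap\sfH|-1,0\}$ and $q(\sfS):=|\sfS|-p(\sfS)$, define
\begin{equation*}
g_0(\sfS):=1-\Big(1-\frac{p(\sfS)}k\Big)\lambda^{\min\{q(\sfS),\,k+1\}}.
\end{equation*}

\begin{lemma}\label{lem:base}
The function $g_0$ is monotone, takes values in $[0,1]$, has marginal gains at most $1/k$, and satisfies~\eqref{eq:ws} with $\gamma'$ in place of $\gamma$. Moreover:
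\begin{itemize}
\item[(a)] $y(\sfS)-1/k\le g_0(\sfS)\le\alpha_k+y(\sfS)$;
\item[(b)] $g_0(\sfA)+g_0(\sfB)\ge g_0(\sfA\cup\sfB)-1/k$ for disjoint $\sfA,\sfB$;
\item[(c)] if $|\sfS\cap\sfH|\le1$, then $g_0(\sfS)=1-\lambda^{\min\{|\sfS|,k+1\}}\le\alpha_k$.
\end{itemize}
\end{lemma}

Call a pair $(g,h)$ of monotone set functions \emph{admissible} if the following hold.
\begin{itemize}
\item We have $0\le g\le h\le K$. Both functions have marginal gains at most $K/k$ and satisfy~\eqref{eq:ws} with $\gamma'$ in place of $\gamma$.
\item Both are functions of $|\sfS|$ and $|\sfS\cap\sfH|$. On sets with $|\sfS\cap\sfH|\le1$, $g$ is a function of $|\sfS|$ alone.
\end{itemize}
We would like to use the function
\begin{equation*}
\Psi(\sfS):=\min\Big\{h(\sfS),\;g(\sfS)+w\min_{j\le r}|\sfS\cap\sfZ_j|\Big\},
\end{equation*}
but~\eqref{eq:ws} can fail where the terms of the minimum tie. We therefore stagger and smooth the terms. Let
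\begin{equation*}
F_j(\sfS):=g(\sfS)+w|\sfS\cap\sfZ_j|+j\Lambda\quad(j\le r),\qquad F_{r+1}(\sfS):=h(\sfS)+(r+1)\Lambda .
\end{equation*}
Let $J(\sfS)$ be the least $j\le r$ with $\sfS\cap\sfZ_j=\emptyset$, or $r+1$ if there is no such $j$. Define
\begin{equation*}
\Phi(\sfS):=-T\log\sum_{j=1}^{J(\sfS)}e^{-F_j(\sfS)/T}.
\end{equation*}
The sum stops at the first missing layer, so the later layers are exactly invisible.

\begin{lemma}\label{lem:glue}
For an admissible pair, $\Phi$ is monotone and satisfies~\eqref{eq:ws}. Moreover $\Psi\le\Phi\le\Psi+\Delta$, where $\Delta:=(r+1)\Lambda$.
\end{lemma}

Given an offset $b\ge0$, the hard objective is
\begin{equation}\label{eq:hard}
f(\emptyset):=0,\qquad f(\sfS):=\Phi(\sfS)+b\quad(\sfS\ne\emptyset).
\end{equation}
It is the sum of $\Phi-\Phi(\emptyset)$ and a nonnegative multiple of the monotone submodular function $\mathbf 1[\sfS\neq\emptyset]$. Hence it is monotone and satisfies~\eqref{eq:ws}.

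\begin{lemma}\label{lem:hide}
Place $\sfZ_1,\dots,\sfZ_{r+1}$ uniformly at random in $[d]$, and let $f$ be given by~\eqref{eq:hard}. Run a protocol with $R\le r+1$ rounds and $l$ machines of capacity $M$. With probability at least $1-RlM^2k^2/d^2$, the output contains at most one element of $\sfZ_R\cup\dots\cup\sfZ_{r+1}$.
\end{lemma}

These lemmas lead to the lower bounds.

\begin{theorem}\label{thm:lower}
For all $\gamma\in(0,1)$, $\nu\in(0,1]$ and $\varepsilon>0$ there is $c_0>0$ with the following property. Consider an $R$-round protocol with $l$ machines of capacity $M$, where $2\le R\le c_0\sqrt k$ and $RlM^2k^2\le c_0d^2$. Then there is $f\in\cls$ with $f(\opt)>0$ on which the output $\sfG$ satisfies
\begin{equation*}
\frac{\bbE f(\sfG)}{f(\opt)}\le
\begin{cases}\nu\psi_2+\varepsilon&\text{if }R=2,\\ \nu\psi_\infty+\varepsilon&\text{if }R\ge3.\end{cases}
\end{equation*}
\end{theorem}
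\begin{proof}
Choose $\eta$ so that also $\gamma'\le\gamma+\varepsilon/2$, and put $\alpha':=1-e^{-\gamma'}$. We will take $r\le R$. Then $1/k$, $w$, $rm/k$, $\Delta$ and $|\alpha_k-\alpha'|$ are all $O(c_0)$, where the implied constants depend only on $\nu$ and $\eta$. In particular $rm<k$ when $c_0$ is small.

The set $\sfU:=\sfZ_1\cup\dots\cup\sfZ_{r+1}$ has $k$ elements. Since $h\le K=wm$, we have $\Psi(\sfU)=h(\sfU)$, and so $f(\opt)\ge h(\sfU)+b$. We give three instances. For each we verify~\eqref{eq:sa} and bound $f(\sfG)$ on the event of Lemma~\ref{lem:hide}.

Condition~\eqref{eq:sa} is trivial if one of its sets is empty, so let $\sfA,\sfB$ be disjoint and nonempty. In the first two instances we take $b:=\Delta+1/k$ and show that
\begin{equation}\label{eq:psisub}
\Psi(\sfA)+\Psi(\sfB)\ge\nu\Psi(\sfA\cup\sfB)-1/k.
\end{equation}
By Lemma~\ref{lem:glue}, this implies $f(\sfA)+f(\sfB)\ge\nu\Psi(\sfA\cup\sfB)+\Delta+b\ge\nu f(\sfA\cup\sfB)$.

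\emph{Instance 1, for $R=2$.} Take $r=1$, $g=g_0$ and
\begin{equation*}
h(\sfS)=\min\Big\{\alpha_k+Ky(\sfS),\ \frac{\alpha_k+y(\sfS)}{\nu}\Big\}.
\end{equation*}
This $h$ is a concave nondecreasing function of $|\sfS\cap\sfH|$, so it is submodular. Its marginal gains are at most $K/k$, and $g_0\le\alpha_k+y\le h\le K$. Together with Lemma~\ref{lem:base}, this shows that the pair is admissible.

If $\Psi(\sfS)=g_0(\sfS)+w|\sfS\cap\sfZ_1|$ for both $\sfS=\sfA$ and $\sfS=\sfB$, then Lemma~\ref{lem:base}(b) gives $\Psi(\sfA)+\Psi(\sfB)\ge\Psi(\sfA\cup\sfB)-1/k$. Otherwise we may assume that $\Psi(\sfA)=h(\sfA)\ge\alpha_k+y(\sfA)$. Since $\Psi(\sfB)\ge g_0(\sfB)\ge y(\sfB)-1/k$,
\begin{equation*}
\Psi(\sfA)+\Psi(\sfB)\ge\alpha_k+y(\sfA\cup\sfB)-1/k\ge\nu h(\sfA\cup\sfB)-1/k.
\end{equation*}
So~\eqref{eq:psisub} holds in both cases.

As $y(\sfU)=1-rm/k$, we have $f(\opt)\ge(1+\alpha')/\nu-O(c_0)$. The output has at most one element of $\sfZ_2=\sfH$, so $f(\sfG)\le\alpha_k+K/k+\Delta+b=\alpha'+O(c_0)$. The ratio is at most
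\begin{equation*}
\nu\,\frac{\alpha'}{1+\alpha'}+O(c_0)\le\nu\psi_2+\frac\varepsilon2+O(c_0).
\end{equation*}

\emph{Instance 2, for any $R$.} Take $r=R$, $g=g_0$ and $h=g_0/\nu$. The pair is admissible by Lemma~\ref{lem:base}. Since $g_0\le\Psi\le g_0/\nu$, Lemma~\ref{lem:base}(b) gives~\eqref{eq:psisub}. By Lemma~\ref{lem:base}(a), $f(\opt)\ge1/\nu-O(c_0)$. The output has at most one element of $\sfZ_R\cup\sfH$, so $\Psi(\sfG)\le g_0(\sfG)+w\le\alpha_k+w$. The ratio is at most $\nu\alpha'+O(c_0)\le\nu(1-e^{-\gamma})+\varepsilon/2+O(c_0)$.

\emph{Instance 3, for any $R$.} Take $r=R$, the admissible pair of constants $g=0$ and $h=2/\nu-1$, and $b=1+\Delta$. Every nonempty set has value between $1+\Delta$ and $2/\nu+2\Delta$, which gives~\eqref{eq:sa}. We have $f(\opt)\ge2/\nu$. The output has at most one element of $\sfZ_R$, so $f(\sfG)\le1+w+2\Delta$. The ratio is at most $\nu/2+O(c_0)$.

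Use Instance 1 if $R=2$. If $R\ge3$, use Instance 2 when $1-e^{-\gamma}\le\frac12$ and Instance 3 otherwise. The event of Lemma~\ref{lem:hide} fails with probability at most $c_0$, which adds at most $c_0$ to the expected ratio. For small enough $c_0$ the claimed bound therefore holds on average over the placement of the hidden sets. Hence it holds for some placement.
\end{proof}

Theorem~\ref{thm:lower} covers the usual range of parameters. If the total memory is $lM=O(d)$, its condition on the machines holds as soon as $M=o(d/(Rk^2))$. It also covers Algorithm~\ref{algo:shared}. Take $l=\lceil\sqrt{d/k}\,\rceil$ and stop the algorithm if the pool exceeds the bound of Lemma~\ref{lem:cost}, which happens with probability $O(e^{-\Omega(k)})$. The result is a protocol of capacity $O(R\sqrt{dk})$, and the condition holds once $d$ is a large enough multiple of $R^6k^5$.

So for large $k$ and $d$ the optimal two-round ratio is $\nu\psi_2$. For $3\le R=o(\sqrt k)$ the optimal ratio lies between $\nu\psi_R$ and $\nu\psi_\infty$, and by Lemma~\ref{lem:psi} these bounds meet as $R$ grows. The same lemma shows that three rounds are strictly stronger than two.

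\section{Distributed Sparse Linear Regression}

We return to the problem from the introduction. Let $\by$ and the columns of $\bX$ have unit norm, and let $\bC=\bX^\top\bX$. The objective $f(\sfS)$ is the squared norm of the projection of $\by$ onto the span of the columns in $\sfS$. Write $\bC_\sfS$ for the principal submatrix indexed by $\sfS$, and let $\lambda_{\min}(\bC,s)$ be the least eigenvalue among such submatrices with $|\sfS|\le s$.

Two known estimates apply. By \citet{daskempe}, $f$ satisfies~\eqref{eq:ws} with $\gamma=\lambda_{\min}(\bC,2k)$. By Lemma~6 of~\citep{khanna}, every partition of a set $\sfS$ into $\sfA$ and $\sfB$ satisfies $f(\sfA)+f(\sfB)\ge f(\sfS)\,\lambda_{\min}(\bC_\sfS)/\lambda_{\max}(\bC_\sfS)$. We need the second estimate only for $\sfS=\opt$, so Theorems~\ref{thm:two} and~\ref{thm:many} give the following.

\begin{corollary}\label{cor:regression}
Suppose that $\gamma:=\lambda_{\min}(\bC,2k)>0$. For every $R\ge2$, Algorithm~\ref{algo:shared} returns a set $\sfG$ with
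\begin{equation*}
f(\sfG)\ge\frac{\lambda_{\min}(\bC_{\opt})}{\lambda_{\max}(\bC_{\opt})}\;\psi_R\;f(\opt).
\end{equation*}
\end{corollary}

For $R=2$ this improves the bound in Theorem~3 of~\citep{khanna} by the factor $2/(2-e^{-\gamma})$. Regression objectives have more structure than~\eqref{eq:ws} and~\eqref{eq:sa}, so Theorem~\ref{thm:lower} does not show that the corollary is optimal.

\section{Conclusion}

For weakly submodular and weakly subadditive objectives, we determined the best two-round approximation ratio and the limit of the best ratio as rounds are added. One greedy algorithm attains both. We have not determined the exact optimum for a fixed $R\ge3$. It also remains open how far the two-round ratio rises if~\eqref{eq:ws} is assumed for base sets $\sfL$ of every size, since our lower bound, like~\eqref{eq:old}, concerns base sets of size at most $k$.

\appendix
\section{Proofs}\label{sec:proofs}

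\subsection{Shared Greedy}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Each element has an independent coin, with success probability $1/l$, that decides whether it is sampled. We expose the coins only when they are needed.

To find $e^t_i$, rank $[d]\cup\{\bot\}$ by decreasing $f(e\mid\sfG^t_i)$, breaking ties as the algorithm does, and scan the list from the top. Stop at an element that is already known to lie in $\sfP_t$. At any other element, expose its coin if this has not been done, and stop if it is a success. The scan stops at $e^t_i$. By induction, the rankings and the sets $\sfV_t$ are determined by the coins exposed so far. So the coins, in order of exposure, form an initial segment of a sequence of independent trials with success probability $1/l$.

The first $R-1$ rounds perform $N:=k(R-1)$ scans, and a scan ends as soon as it exposes a success. Hence every failure exposed in these rounds precedes the $N$th success of the sequence. Every challenger was passed over in some scan, so its coin is an exposed failure. No element is a challenger twice. Therefore $\sum_{t<R}|\sfV_t|$ is at most the number of failures before the $N$th success, which has mean $N(l-1)$.

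By Chernoff bounds, $2Nl$ trials contain fewer than $N$ successes with probability at most $e^{-N/4}$, and the sample has more than $2d/l$ elements with probability at most $e^{-d/(3l)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
The choice of $\sfG^t_{i+1}$ gives $f(\sfG^t_{i+1})\ge f(\sfG^t_i)+f(e^t_i\mid\sfG^t_i)$ and $f(\sfG^t_{i+1})\ge f(\sfG^{t-1}_{i+1})$. This proves the first sentence of the lemma.

Both inequalities are clear for $\sfB=\emptyset$, so let $\beta:=|\sfB|/k>0$. No element of $\sfB$ is a challenger in round $t$. By monotonicity and~\eqref{eq:ws}, for $i<k$,
\begin{equation*}
\gamma\big(f(\sfB)-f(\sfG^t_i)\big)\le\gamma f(\sfB\setminus\sfG^t_i\mid\sfG^t_i)\le\sum_{e\in\sfB\setminus\sfG^t_i}f(e\mid\sfG^t_i)\le|\sfB|\big(f(\sfG^t_{i+1})-f(\sfG^t_i)\big).
\end{equation*}
For $\gamma i/k<s<\gamma(i+1)/k$ it follows that
\begin{equation*}
u_t'(s)=\frac k\gamma\big(f(\sfG^t_{i+1})-f(\sfG^t_i)\big)\ge\frac{f(\sfB)-f(\sfG^t_i)}{\beta}\ge\frac{f(\sfB)-u_t(s)}{\beta}.
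\end{equation*}
So the continuous function $e^{s/\beta}(f(\sfB)-u_t(s))$ is nonincreasing on $[0,\gamma]$. This is~\eqref{eq:growth}.

Taking $s=0$ and $c=\gamma/\beta$ gives $f(\sfB)\le\big(1+\frac1{e^{\gamma/\beta}-1}\big)u_t(\gamma)$. Since $\beta\le1$, convexity gives $e^{\gamma/\beta}-1\ge(e^\gamma-1)/\beta$, and~\eqref{eq:linear} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
For $R\ge3$, the number $\psi_R$ solves $D_R(\psi)=\gamma$, where
\begin{equation*}
D_R(\psi):=\Big(1-\frac2R\Big)\log\frac1{1-\psi}+\frac1R\log\frac1{1-2\psi}=\log\frac1{1-\psi}+\frac1R\log\frac{(1-\psi)^2}{1-2\psi}.
\end{equation*}
The first form shows that $D_R$ increases from $0$ to $\infty$ on $[0,\frac12)$. The second shows that, for $\psi>0$, it decreases strictly in $R$ and exceeds $\log\frac1{1-\psi}$. Hence $\psi_3<\psi_4<\dots<\psi_\infty$. With $x=e^{-\gamma}$ we have $(1-\psi_2)(1-2\psi_2)=x/(2-x)^2>x^3$, because $x(2-x)<1$. So $\psi_2<\psi_3$.

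Now let $\psi=(1-\varepsilon)\psi_\infty$. The function $x\mapsto\log\frac1{1-x}$ is convex and vanishes at $0$, and $2\psi_\infty\le1$. Therefore
\begin{equation*}
\log\frac1{1-\psi}\le(1-\varepsilon)\log\frac1{1-\psi_\infty}\le(1-\varepsilon)\gamma,\qquad
\log\frac1{1-2\psi}\le2\psi_\infty\log\frac1\varepsilon\le2\gamma\log\frac1\varepsilon .
\end{equation*}
Thus $D_R(\psi)\le\gamma\big(1-\varepsilon+\frac2R\log\frac1\varepsilon\big)\le\gamma$, which means that $\psi\le\psi_R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noshare}]
Let $N:=1+\lceil k\log(k/\delta)\rceil$. Each machine distributes its elements independently and uniformly among $N$ cells. Equivalently, the elements are first distributed among $lN$ cells, and the cells are then grouped uniformly at random into $l$ machines of $N$ cells each.

For each of its cells $\sfQ$, a machine computes the greedy solution of round $1$ of Algorithm~\ref{algo:shared} with pool $\sfQ\cup\{\bot\}$. Let $\sfV(\sfQ)\subseteq[d]\setminus\sfQ$ be the set of challengers of this run. The machine reports its $N$ solutions, together with those of its elements that lie in $\sfV(\sfQ)$ for one of its cells $\sfQ$. A central machine runs the same greedy procedure with all reported elements as the pool. It returns the best of its own solution and the reported ones.

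Condition on the contents of the cells. Let $\sfB_1$ consist of the elements of $\opt$ that lie in $\sfV(\sfQ)$ for at least $lN/k$ cells $\sfQ$, and let $\sfB_2:=\opt\setminus\sfB_1$. Since $|\sfB_2|\le k$, fewer than $lN$ cells have a challenger in $\sfB_2$. So~\eqref{eq:linear} applies to $\sfB_2$ and the run on some cell.

Now take $e\in\sfB_1$. The other $N-1$ cells on its machine are drawn without replacement from $lN-1$ cells, and $e$ is a challenger for at least a $1/k$ fraction of these. So $e$ goes unreported with probability at most $(1-1/k)^{N-1}\le\delta/k$. With probability at least $1-\delta$ the central pool contains $\sfB_1$, and then~\eqref{eq:linear} applies to $\sfB_1$ and the central run. Adding the two inequalities as in Theorem~\ref{thm:two} gives the guarantee.

Finally, Lemma~\ref{lem:cost} with $lN$ in place of $l$ gives $\bbE|\sfV(\sfQ)|\le k(lN-1)$. Each element of $\sfV(\sfQ)$ shares a machine with $\sfQ$ with probability $(N-1)/(lN-1)$. By symmetry, each machine reports at most $N(k+k(N-1))=kN^2$ elements in expectation.
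\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $g_0(\sfS)=\Gamma(p(\sfS),q(\sfS))$, where for $0\le p\le k$ and $q\ge0$
\begin{equation}\label{eq:Gamma}
\Gamma(p,q)=\frac pk+\Big(1-\frac pk\Big)\omega(q),\qquad\omega(q):=1-\lambda^{\min\{q,k+1\}}\in[0,\alpha_k].
\end{equation}
Adding an element raises exactly one of $p$ and $q$ by one, and either step raises $\Gamma$ by an amount in $[0,1/k]$. This gives monotonicity and the bound on the marginal gains. The range of $g_0$ and statements (a) and (c) can be read off~\eqref{eq:Gamma}.

For (b), note that $p(\sfA)+p(\sfB)\le p(\sfA\cup\sfB)\le p(\sfA)+p(\sfB)+1$, and hence $q(\sfA\cup\sfB)\le q(\sfA)+q(\sfB)$. The function $\omega$ is concave with $\omega(0)=0$, so it is subadditive. By~\eqref{eq:Gamma},
\begin{equation*}
g_0(\sfA\cup\sfB)\le\Gamma\big(p(\sfA)+p(\sfB),\,q(\sfA)+q(\sfB)\big)+\frac1k\le g_0(\sfA)+g_0(\sfB)+\frac1k .
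\end{equation*}

It remains to check~\eqref{eq:ws}. Let $|\sfL|\le k$, and put $p=p(\sfL)$ and $q=q(\sfL)\le k$. Suppose that adding a disjoint set $\sfS$ raises $p$ by $i$ and $q$ by $j$, so that $i+j=|\sfS|$. Then
\begin{equation}\label{eq:basegain}
g_0(\sfS\mid\sfL)\le\Big(1-\frac pk\Big)\lambda^q-\Big(1-\frac{p+i}k\Big)\lambda^{q+j}\le\frac{\lambda^q}k\Big(i+\gamma'\Big(1-\frac pk\Big)j\Big),
\end{equation}
where we used $1-\lambda^j\le\gamma'j/k$. If $\sfL$ meets $\sfH$, then $i=|\sfS\cap\sfH|$, and the right side of~\eqref{eq:basegain} equals $\sum_{e\in\sfS}g_0(e\mid\sfL)$. If $\sfL$ misses $\sfH$, then every $e\notin\sfL$ has $g_0(e\mid\sfL)=\gamma'\lambda^q/k$, while the right side is at most $|\sfS|\lambda^q/k$. In both cases $\sum_{e\in\sfS}g_0(e\mid\sfL)\ge\gamma'g_0(\sfS\mid\sfL)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
We record three facts. First, each $F_j$ is monotone, satisfies~\eqref{eq:ws} with $\gamma'$, and has marginal gains at most $K/k+w\le2w=2\eta T$. Second, $F_j\ge g+j\Lambda$ for all $j\le r+1$. Third, $\sum_{i\ge1}e^{-i\Lambda/T}=\eta^2$.

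\emph{Comparison with $\Psi$.} We have $\Psi(\sfS)=\min_{j\le J(\sfS)}(F_j(\sfS)-j\Lambda)$. If $J(\sfS)=r+1$ this is the definition of $\Psi$, and otherwise both sides equal $g(\sfS)$. Hence the sum that defines $\Phi(\sfS)$ is at least $e^{-(\Psi(\sfS)+\Delta)/T}$ and at most $\eta^2e^{-\Psi(\sfS)/T}$. This gives $\Psi\le\Phi\le\Psi+\Delta$.

\emph{Gain of an element.} Fix any set $\sfL$, let $J=J(\sfL)$, and put
\begin{equation*}
W:=\sum_{j\le J}e^{-F_j(\sfL)/T},\qquad\pi_j:=\frac{e^{-F_j(\sfL)/T}}{W},\qquad \mu_e:=\sum_{j\le J}\pi_jF_j(e\mid\sfL).
\end{equation*}
For $e\notin\sfL$ we have
\begin{equation*}
\Phi(e\mid\sfL)=-T\log\Big(\sum_{j\le J}\pi_je^{-F_j(e\mid\sfL)/T}+\tau\Big),\qquad
\tau:=\frac1W\sum_{J<j\le J(\sfL\cup\{e\})}e^{-F_j(\sfL\cup\{e\})/T}.
\end{equation*}
We claim that $T\tau\le\eta\mu_e$. The term $\tau$ is zero unless $J\le r$ and $e\in\sfZ_J$. In that case $F_J(\sfL)=g(\sfL)+J\Lambda$, while $F_j(\sfL\cup\{e\})\ge g(\sfL)+j\Lambda$ for all $j$. So $\tau\le\eta^2\pi_J$. Also $F_J(e\mid\sfL)\ge w$, so $\mu_e\ge w\pi_J=\eta T\pi_J$. The claim follows.

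Now use $-\log x\ge1-x$, together with $1-e^{-s}\ge(1-\eta)s$ for $0\le s\le2\eta$. We obtain
\begin{equation}\label{eq:single}
\Phi(e\mid\sfL)\ge T\sum_{j\le J}\pi_j\big(1-e^{-F_j(e\mid\sfL)/T}\big)-T\tau\ge(1-2\eta)\mu_e\ge0 .
\end{equation}
In particular $\Phi$ is monotone.

\emph{Gain of a set.} Let $\sfL,\sfS$ be disjoint with $|\sfL|,|\sfS|\le k$. We have $J(\sfL\cup\sfS)\ge J$, and dropping the terms with $j>J$ can only increase $\Phi(\sfL\cup\sfS)$. By Jensen's inequality and~\eqref{eq:ws} for the functions $F_j$,
\begin{equation*}
\Phi(\sfS\mid\sfL)\le-T\log\sum_{j\le J}\pi_je^{-F_j(\sfS\mid\sfL)/T}\le\sum_{j\le J}\pi_jF_j(\sfS\mid\sfL)\le\frac1{\gamma'}\sum_{e\in\sfS}\mu_e .
\end{equation*}
With~\eqref{eq:single}, this gives $\sum_{e\in\sfS}\Phi(e\mid\sfL)\ge(1-2\eta)\gamma'\,\Phi(\sfS\mid\sfL)=\gamma\,\Phi(\sfS\mid\sfL)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
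Fix the random choices of the protocol, and write $\sfZ_{\ge t}:=\sfZ_t\cup\dots\cup\sfZ_{r+1}$. For $t\le r$, let $f^{(t)}$ be given by the same formulas and constants as $f$, with $\sfZ_{t+1},\dots,\sfZ_{r+1}$ replaced by the empty set. Then $f^{(t)}$ depends only on $\sfZ_1,\dots,\sfZ_t$. We claim that
\begin{equation}\label{eq:agree}
|\sfS\cap\sfZ_{\ge t}|\le1\quad\Longrightarrow\quad f(\sfS)=f^{(t)}(\sfS).
\end{equation}
This is clear if $\sfS$ misses $\sfZ_{\ge t+1}$. Otherwise $\sfS$ misses $\sfZ_t$, so $J(\sfS)$ is at most $t$ and is the same for both functions. The terms $F_j(\sfS)$ with $j\le t$ involve only $g(\sfS)$ and $\sfZ_1,\dots,\sfZ_t$. Since $|\sfS\cap\sfH|\le1$, the value $g(\sfS)$ depends only on $|\sfS|$. This proves~\eqref{eq:agree}.

Consider a simulated run in which the evaluations of each round $t<R$ are answered by $f^{(t)}$. In this run, the sets given to the machines in round $t\le R$ depend only on $\sfZ_1,\dots,\sfZ_{t-1}$. Given these layers, and with $s=(t-1)m$, the set $\sfZ_{\ge t}$ is a uniform subset of size $k-s$ of the remaining $d-s$ elements. It contains any given pair with probability at most $\big(\frac{k-s}{d-s}\big)^2\le k^2/d^2$. Take a union bound over rounds, machines and pairs. With probability at least $1-RlM^2k^2/d^2$, in every round $t\le R$ of the simulated run, each machine holds at most one element of $\sfZ_{\ge t}$.

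On this event, \eqref{eq:agree} and induction on $t$ show that the real run makes the same assignments as the simulated run in all $R$ rounds. The output is held by one machine in round $R$, so it contains at most one element of $\sfZ_{\ge R}$.
\end{proof}

\end{document}
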